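# Consensus without Communication in Undirected Networks with Unknown, Time-Varying, Fixed-Sign Weights: Zero Forcing Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract** — Adaptive consensus laws for uncertain networks usually place a controller at every agent and rely on a second, reliable network for information exchange. This paper determines what can be achieved through the uncertain network alone. We consider scalar agents that are diffusively coupled over a connected undirected graph. The weights are unknown, may be asymmetric or negative, and may vary arbitrarily fast, but each keeps its sign and is bounded above and away from zero in magnitude. Controllers are placed at a subset of the agents. They share a clock, measure only their own states, without noise, and exchange no messages. We prove that consensus can be guaranteed for all such weights if and only if the controlled agents form a zero forcing set. In that case, given the graph and bounds on the weights and the initial state, deterministic controllers achieve exponential consensus within any prescribed distance of the average of all initial states. Given only their number, their labels, and a common random key, one fixed set of controllers achieves almost sure exponential consensus on every such network, at the exact average of the controlled agents' initial states. These are existence results, and the gains and transients can be very large.

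## 1. Introduction

When agents interact through a physical network, the strengths of their interactions are rarely known and need not be constant. Yucelen, Peterson, and Moore [1] asked how average consensus can be recovered in this situation. Their adaptive law gives bounded tracking errors for time-varying weights with bounded derivatives, and convergence for constant weights. It needs an input at every agent, exact measurements of neighboring states, and a reference model that runs the ideal consensus protocol. The average is therefore computed by a second network that has no uncertainty. This leaves open whether the uncertain network can do the job itself, and which agents must be controlled.

Related designs also rely on full actuation or on dedicated communication. Decentralized adaptive control achieves exact tracking when every subsystem has an input and the desired trajectories are common knowledge [2]. The recent design in [3] synchronizes and identifies unknown signed networks with constant weights and an input at every node. Exact averaging over unknown wireless channels is obtained in [4], where every agent has a transceiver and the channel does not drive an unstable physical state.

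The choice of controlled agents is studied in the theory of strong structural controllability. Zero forcing [5], [6] characterizes the input sets for which every realization of a graph is controllable [7], and the corresponding controllability and observability conditions for time-varying systems are given in [8]. These results are the closest to ours, but the input they provide depends on the realization, including its future values. They do not provide one feedback for all realizations. Structural conditions for a single stabilizing state feedback appear in [9]. For output feedback under fast variation and unstable zero dynamics, [10] treats plants of relative degree one with one uncertain parameter, under structural and regularity conditions.

In this paper, we show that zero forcing is also the exact condition for consensus by feedback. The setting is a connected undirected graph with diffusive coupling, measurable weights of fixed sign that are bounded above and away from zero in magnitude, synchronized clocks, and no noise.

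- If the controlled agents do not form a zero forcing set, then for some constant weights no input achieves consensus, even with full knowledge of the model and the state (Theorem 1).
- If they do, and the graph and bounds on the weights and the initial state are known, then controllers that see only their own states achieve consensus at any prescribed exponential rate, arbitrarily close to the average. Deterministic controllers of this kind can guarantee the exact average if and only if every agent is controlled (Theorem 1).
- With a common random key, labeled controllers need no knowledge of the graph, its size, or any bound. Whenever they occupy a zero forcing set, all agents converge almost surely to the exact average of the controlled agents' initial states (Theorem 2).

Several ingredients are borrowed. Signaling through a known plant appears in [11], fast probing in [12], zooming quantization in [13], search over a countable family of controllers in [14], and authentication by a shared key in [15]. The main new step is Lemma 1, which reads and changes the state of an uncontrolled agent without identifying any weight.

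## 2. Notation, Definitions, and Graph-Theoretic Notions

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_k$ for the $k$-th unit vector, $\mathbf 1$ for the vector of ones, and $\operatorname{ave}(x)$ for the mean of the entries of $x$. The matrix $P_k$ sets the first $k$ entries of a vector to zero, with $P_0=I$. We put $\operatorname{sgn}0=1$.

Throughout, $\mathcal G$ is a connected undirected graph with node set $\mathcal V$ of size $n\ge2$, and $i\sim j$ means that $i$ and $j$ are neighbors. Color a nonempty set $\mathcal S$ of $p$ nodes black and the other nodes white. A black node with exactly one white neighbor may turn that neighbor black. The set $\mathcal S$ is a *zero forcing set* if this rule eventually turns every node black. Examples are one end of a path, two adjacent nodes of a cycle, one side of a rectangular grid, and $\mathcal V$ itself.

If $\mathcal S$ is zero forcing, we number its nodes $1,\dots,p$ in any order and the other nodes in the order in which they turn black. Each $k>p$ then has a *parent* $\pi(k)$ such that

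$$\pi(k)<k,\qquad \pi(k)\sim k,\qquad j\le k\ \text{ for all } j\sim\pi(k). \tag{1}$$

The *root* of $k$ is $\rho(k)=k$ for $k\le p$ and $\rho(k)=\rho(\pi(k))$ for $k>p$.

If $\mathcal S$ is not zero forcing, the nodes that remain white form a nonempty set $\mathcal F$, disjoint from $\mathcal S$, such that no node outside $\mathcal F$ has exactly one neighbor in $\mathcal F$.

## 3. Problem Formulation

Consider the agents

$$\dot x_i(t)=\sum_{j\sim i}\beta_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr)+u_i(t),\qquad x(0)=x_0, \tag{2}$$

where $u_i\equiv0$ for $i\notin\mathcal S$. The agents in $\mathcal S$ are called *drivers*. This is the model of [1] with self-weights $\alpha_i=\sum_{j\sim i}\beta_{ij}$; other self-weights are discussed in Remark 2. We write (2) as $\dot x=A(t)x+u$, so that $A(t)\mathbf 1=0$.

For a positive integer $M$, let $\mathcal U(\mathcal G,M)$ be the set of measurable $A(\cdot)$ of this form such that $\|A(t)\|\le M$ and, for each ordered pair $i\sim j$,

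$$\text{either }\ \beta_{ij}(t)\ge 1/M\ \text{ for all }t,\qquad\text{or }\ \beta_{ij}(t)\le-1/M\ \text{ for all }t. \tag{3}$$

We call $A$ *admissible* if it belongs to $\mathcal U(\mathcal G,M)$ for some $M$. The signs in (3) are never given to the controllers.

A controller for driver $s$ is *local* if $u_s(t)$ depends only on $t$, on the history of $x_s$, and on data fixed at the design stage. All controllers are required to give a unique closed-loop solution with a locally integrable input.

**Remark 1.** Take a triangle with symmetric weights $\beta_{12}=\beta_{23}=1$ and $\beta_{13}=-1/2$. The state $(1,0,-1)$ is an equilibrium at which each agent sees what it would see in a network resting at consensus. Local controllers that stay silent in every network resting at consensus therefore fail here, even if $\mathcal S=\mathcal V$. Active probing is needed.

We now describe the controllers. Until the supervisor is introduced, fix $\mathcal G$, $M$, and a zero forcing set $\mathcal S$.

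**Routines.** A routine is a finite list of steps on a timetable fixed in advance. In each step, a driver samples its own state, updates its own memory, or holds a constant input. Inputs that are not specified are zero. Driver $s$ has a memory cell $z_s$, called its register.

Let $\gamma_k=1$ for $k\le p$ and $\gamma_k=\gamma_{\pi(k)}/M^2$ for $k>p$. For each node $k$ and accuracy $\epsilon\in(0,1)$, we define three routines recursively. Their parameters $h,\delta,N$ depend on $k$ and $\epsilon$ and are chosen in Lemma 1. Below, $z=z_{\rho(k)}$, and $\mathsf{Clear}_0$ does nothing. For $k\le p$,

- $\mathsf{Read}_k(\epsilon)$: run $\mathsf{Clear}_{k-1}(h^2)$; set $z\leftarrow x_k$.
- $\mathsf{Write}_k(\epsilon)$: apply $u_k=z/h$ for time $h$; run $\mathsf{Clear}_{k-1}(h^2)$.

For $k>p$, with $v=\pi(k)$,

- $\mathsf{Read}_k(\epsilon)$: run $\mathsf{Clear}_{k-1}(h^2)$; wait for time $h$; run $\mathsf{Read}_v(h^2)$; set $z\leftarrow z/(Mh)$.
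- $\mathsf{Write}_k(\epsilon)$: set $z\leftarrow z/(Mh)$; run $\mathsf{Write}_v(h^2)$; wait for time $h$; run $\mathsf{Clear}_{k-1}(h^2)$.

For any $k$, a *pass with gain $a$* consists of $\mathsf{Read}_k(\delta)$, then $z\leftarrow az$, then $\mathsf{Write}_k(\delta)$. With $L=2/\gamma_k^2$, define

- $\mathsf{Clear}_k(\epsilon)$: make one pass with gain $L$ and store the value $y_0$ read during it; run $\mathsf{Read}_k(\delta)$ and store the value $y_1$; make $N$ passes with gain $-\operatorname{sgn}(y_0y_1)$.

Driver $\rho(k)$ keeps $y_0,y_1$ in cells reserved for the index $k$. No other driver needs them, so all three routines are local.

To run a routine *about* a number $r$, the drivers replace each sample $x_s$ by $x_s-r$. Since $A(t)\mathbf 1=0$, the routine then acts on $x-r\mathbf 1$.

**Rounds.** Suppose that the drivers hold a common scale $\eta>0$. Let $i\sim j$ have different roots $s$ and $s'$. A bit $b\in\{0,1\}$ is *transmitted* from $s$ to $s'$ by

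$$\mathsf{Clear}_n(h^2);\ \ z_s\leftarrow b\eta;\ \ \mathsf{Write}_i(h^2);\ \ \text{wait }h;\ \ \mathsf{Read}_j(h^2);\ \ \text{decode};\ \ \mathsf{Clear}_n(h^2), \tag{4}$$

where $s'$ decodes $1$ exactly when $|z_{s'}|>h\eta\gamma_i\gamma_j/(2M)$.

Since $\mathcal G$ is connected, these pairs $(s,s')$ form a connected graph on the drivers. A *round* lasts one time unit. In it, two bits of each driver are forwarded to all other drivers along a spanning tree of this graph, one transmission at a time. The drivers then wait, and finish with $\mathsf{Clear}_n(e^{-M}/4)$, timed to end with the round.

**Sessions.** Suppose that driver $s$ holds a private number $c_s$, and let $c=(c_1,\dots,c_p)$. A *session with initial scale $\eta_0$* is a sequence of rounds. Each driver keeps its own copy of a vector $q\in\mathbb R^p$ and of the scale $\eta$, starting from $q=0$ and $\eta=\eta_0$. Each round is run about $\operatorname{ave}(q)$. The first bit of driver $s$ is $1$ if $c_s\ge q_s$ and $0$ otherwise. At the end of the round, each driver uses the vector $b$ of first bits that it holds to update

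$$q\leftarrow q+\tfrac{\eta}{4}(2b-\mathbf 1),\qquad \eta\leftarrow\eta/2. \tag{5}$$

The second bit is used only by the supervisor.

**Supervisor.** Now suppose that only $p$ is known. Let $\Theta$ be the countable set of all models $\theta=(\mathcal G,M)$, of any size, in which $\{1,\dots,p\}$ is zero forcing and the nodes are numbered as in (1). For each $\theta$, fix a round and the constant $K(\theta)$ given by Lemma 2 below.

Session $m=1,2,\dots$ can be started only at time $m^2$. The *status* of a driver is either *idle*, or the pair consisting of its session number and the list of vectors $b$ that it has used in (5) during that session. The status at an integer time $t$ means the one in force on $[t,t+1)$.

All drivers are given the same *key*, drawn independently of the network and its initial state. It consists of the following independent random variables:

- models $\theta_1,\theta_2,\dots$, with a common distribution that gives positive probability to every element of $\Theta$;
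- fair bits $\kappa(t,s,\omega)$, one for each integer time $t$, driver $s$, and status $\omega$.

From the key, each driver computes

$$U_1=0,\qquad R_m=e^{m^3}(2m+m^2U_m),\qquad U_{m+1}=\max\{U_m,\ K(\theta_m)R_m\}. \tag{6}$$

Driver $s$ sets $c_s=x_s(0)$ and is initially idle. An idle driver applies no input. At time $m^2$, every idle driver, including one that has just become idle, starts session $m$ with model $\theta_m$ and initial scale $R_m$. It carries out its own part of this session whatever the other drivers do, and clips its input to magnitude $K(\theta_m)\eta$.

In the round $[t,t+1)$, an active driver $s$ with status $\omega$ sends $\kappa(t,s,\omega)$ as its second bit. At the end of the round, before the update (5), it checks that

- (T1) $|x_s-\operatorname{ave}(q)|\le K(\theta_m)\eta$ held throughout the round;
- (T2) $|c_s-q_s|\le\eta/2$;
- (T3) for each $s'\ne s$, the second bit decoded as coming from $s'$ equals $\kappa(t,s',\omega)$.

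If any check fails, it becomes idle.

## 4. Stability Analysis

We begin with the routines. A superscript $+$ marks a value at the end of a routine, and unmarked values are those at its start.

**Lemma 1.** Let $\mathcal S$ be zero forcing. For every $k$ and $\epsilon\in(0,1)$, the parameters can be chosen, depending only on $\mathcal G,\mathcal S,M,k,\epsilon$, so that each routine lasts at most $\epsilon$ and the following holds. For every $A\in\mathcal U(\mathcal G,M)$, every starting time, and every starting state,

$$\mathsf{Read}_k(\epsilon):\quad \|x^+-P_{k-1}x\|\le\epsilon\|x\|,\qquad |z^+-\sigma_k g\,x_k|\le\epsilon\|x\|, \tag{7}$$

$$\mathsf{Write}_k(\epsilon):\quad \|x^+-P_{k-1}x-\sigma_k' g\,z\,e_k\|\le\epsilon(\|x\|+|z|), \tag{8}$$

$$\mathsf{Clear}_k(\epsilon):\quad \|x^+-P_kx\|\le\epsilon\|x\|. \tag{9}$$

Here $g\in[\gamma_k,1]$ may change from run to run, while $\sigma_k,\sigma_k'\in\{\pm1\}$ depend only on the signs in (3). During each routine, the state and input are bounded by a constant, independent of $A$, times $\|x\|$ (times $\|x\|+|z|$ for $\mathsf{Write}$).

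*Proof.* We use induction on $k$. A term $O(h^l)$ is bounded by $Ch^l\|x\|$, or by $Ch^l(\|x\|+|z|)$ for $\mathsf{Write}$, where $C$ depends only on $\mathcal G$ and $M$.

By the Peano–Baker series, a wait of length $h\le1$ maps a state $y$ to $y'$ with

$$\|y'-y-h\bar Ay\|\le M^2e^Mh^2\|y\|, \tag{10}$$

where $\bar A$ is the mean of $A$ over the wait. By (3), each mean weight $\bar\beta_{ij}$ has the sign of $\beta_{ij}$ and magnitude in $[1/M,M]$.

*Drivers.* Let $k\le p$. The pulse in $\mathsf{Write}_k$ maps $x$ to $x+ze_k+O(h)$. Hence (9) for $k-1$ gives (7) and (8) for small $h$, with $g=\sigma_k=\sigma_k'=1$.

*Reading.* Let $k>p$ and $v=\pi(k)$. After the clearing and the wait, the state is

$$y=P_{k-1}x+h\bar AP_{k-1}x+O(h^2).$$

By (1), the only nonzero entry of row $v$ of $\bar A$ with column index at least $k$ is $\bar\beta_{vk}$. Therefore $y_v=h\bar\beta_{vk}x_k+O(h^2)$. Applying (7) for $v$ and dividing the register by $Mh$ gives

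$$x^+=P_{k-1}x+O(h),\qquad z^+=\sigma_vg\,\frac{\bar\beta_{vk}}{M}\,x_k+O(h),\qquad g\in[\gamma_v,1].$$

For small $h$, this is (7) with $\sigma_k=\sigma_v\operatorname{sgn}\beta_{vk}$.

*Writing.* Let $k>p$ and $v=\pi(k)$. After $\mathsf{Write}_v(h^2)$, the state is

$$y=P_{v-1}x+\frac{\sigma_v'gz}{Mh}\,e_v+O(h),\qquad g\in[\gamma_v,1].$$

Since $y=O(h^{-1})$, estimate (10) shows that after the wait it is

$$y'=y+\frac{\sigma_v'gz}{M}\,\bar Ae_v+O(h).$$

The final clearing gives $x^+=P_{k-1}y'+O(h)$. Now $P_{k-1}e_v=0$, and (1), applied to column $v$, gives $P_{k-1}\bar Ae_v=\bar\beta_{kv}e_k$. Thus

$$x^+=P_{k-1}x+\sigma_v'g\,\frac{\bar\beta_{kv}}{M}\,z\,e_k+O(h).$$

For small $h$, this is (8) with $\sigma_k'=\sigma_v'\operatorname{sgn}\beta_{kv}$.

*Clearing.* Let $k$ be any node, with (7) and (8) established for $k$. Choose $N\ge1$ such that $(1+L)(1-\gamma_k^2)^N\le\epsilon/2$. From here on, constants may also depend on $N$. Put $\sigma=\sigma_k\sigma_k'$. By (7) and (8), a pass with gain $|a|\le L$ maps $x$ to

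$$P_kx+(1+a\sigma\mu)x_ke_k+O(\delta),\qquad \mu\in[\gamma_k^2,1].$$

In the first pass, the factor $f=1+L\sigma\mu$ has sign $\sigma$ and satisfies $1\le|f|\le1+L$. The stored values are

$$y_0=\sigma_kg\,x_k+O(\delta),\qquad y_1=\sigma_kg'f\,x_k+O(\delta),\qquad g,g'\in[\gamma_k,1].$$

With $\hat\sigma=\operatorname{sgn}(y_0y_1)$, the final state is

$$x^+=P_kx+f\prod_{l=1}^N(1-\hat\sigma\sigma\mu_l)\,x_ke_k+O(\delta),\qquad \mu_l\in[\gamma_k^2,1].$$

If $|x_k|>\sqrt\delta\,\|x\|$ and $\delta$ is small, the leading terms determine the signs of $y_0$ and $y_1$. Then $\hat\sigma=\sigma$, and the middle term has norm at most $\epsilon\|x\|/2$. If $|x_k|\le\sqrt\delta\,\|x\|$, its norm is at most $(1+L)2^N\sqrt\delta\,\|x\|$ for either value of $\hat\sigma$. Hence (9) holds for small $\delta$.

The durations are at most $h+2h^2$ for reading and writing, and $(2N+3)\delta$ for clearing. The bounds during the routines follow by induction, since each routine consists of finitely many earlier routines, waits, pulses, and bounded multiplications. $\blacksquare$

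**Lemma 2.** Let $\mathcal S$ be zero forcing. The parameter $h$ in (4) and a constant $K\ge1$ can be chosen so that the following holds for every $A\in\mathcal U(\mathcal G,M)$.

(a) If a round about $r$ starts with $\|x-r\mathbf 1\|\le\eta$, then every bit is decoded correctly and $\|x^+-r\mathbf 1\|\le\eta/4$. During the round, $\|x(t)-r\mathbf 1\|\le K\eta$ and $\|u(t)\|\le K\eta$.

(b) If all drivers start a session together with $\|x\|\le\eta_0$ and $\|c\|\le\eta_0/2$, then at the start of every round their copies of $q$ agree and

$$\|x-\operatorname{ave}(q)\mathbf 1\|\le\eta,\qquad \|c-q\|\le\eta/2. \tag{11}$$

*Proof.* For (a), we may take $r=0$. Consider a transmission that starts with $\|x\|\le\eta$, and let $O(h^2)$ denote a term bounded by $Ch^2\eta$. After the writing step, the state is $\pm gb\eta e_i+O(h^2)$. By (10) and (7), the reading step gives

$$z_{s'}=\pm h\,gg'\bar\beta_{ji}\,b\eta+O(h^2),\qquad |gg'\bar\beta_{ji}|\ge\gamma_i\gamma_j/M.$$

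For small $h$, the bit is decoded correctly. The final state is $O(h^2)$, so it again has norm at most $\eta$.

Take $h$ small enough that all $2p(p-1)$ transmissions together last at most $1/2$. Before the last clearing, the state has norm at most $e^M\eta$, so $\|x^+\|\le\eta/4$. Lemma 1 provides $K$.

For (b), note that (11) holds initially. If it holds at the start of a round, then by (a) all drivers apply the same update (5). This update leaves $\|c-q\|\le\eta/4$ and moves $\operatorname{ave}(q)$ by at most $\eta/4$. Together with (a), this gives (11) with $\eta/2$ in place of $\eta$. $\blacksquare$

We can now characterize the sets of drivers from which consensus can be enforced.

**Theorem 1.** Consider the system (2) on a connected undirected graph $\mathcal G$, with a nonempty set of drivers $\mathcal S$. The following statements are equivalent.

(i) $\mathcal S$ is a zero forcing set.

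(ii) For every constant admissible $A$ and every $x_0$, some input supported on $\mathcal S$ gives $x_i(t)-x_j(t)\to0$ for all $i,j$.

(iii) For every $M$ and all $R,\varepsilon,\lambda>0$, there are deterministic local sampled-data controllers and a constant $C$ such that, for all $A\in\mathcal U(\mathcal G,M)$ and $\|x_0\|\le R$,

$$\|x(t)-x_\infty\mathbf 1\|+\|u(t)\|\le Ce^{-\lambda t},\qquad t\ge0,$$

for some $x_\infty\in\mathbb R$ with $|x_\infty-\operatorname{ave}(x_0)|\le\varepsilon$.

In addition, if $\mathcal S=\mathcal V$, then (iii) holds with $\varepsilon=0$. If $\mathcal S\ne\mathcal V$, $M\ge2n$, and $R>0$, then no deterministic causal controller that measures only the drivers' states, even a centralized one, gives $x(t)\to\operatorname{ave}(x_0)\mathbf 1$ for all $A\in\mathcal U(\mathcal G,M)$ and $\|x_0\|\le R$.

*Proof.* *(i) implies (iii).* Rescaling time maps $\mathcal U(\mathcal G,M)$ into some $\mathcal U(\mathcal G,M')$, so it suffices to take $\lambda=\ln2$.

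The drivers first estimate $x_0$. Each records $\hat x_s=x_s(0)$. Let $\gamma=\min_k\gamma_k$, and let $\Gamma\subset[-R,R]$ be a finite set such that every point of $[-R,R]$ is within $\gamma\varepsilon/2$ of $\Gamma$. For $k=p+1,\dots,n$ in turn, and for each $r\in\Gamma$, run $\mathsf{Read}_k(\delta)$ about $r$. Driver $\rho(k)$ takes as $\hat x_k$ the first $r$ whose reading $z(r)$ has the least magnitude.

There are $J=(n-p)|\Gamma|$ runs. By (7), a run for $k$ sets the entries below $k$ to $r$ and preserves the others, up to an error $\delta\|x-r\mathbf 1\|$. If $3J\delta\le1$, induction shows that $\|x\|\le2R$ after every run and that each error is at most $3R\delta$. In particular, at the start of each run for $k$, the entry $x_k$ is within $3RJ\delta$ of $x_k(0)$. Hence

$$\bigl|z(r)-\sigma_kg(r)\,(x_k(0)-r)\bigr|\le\nu:=3R(J+1)\delta,\qquad g(r)\in[\gamma,1].$$

Comparing $\hat x_k$ with the point of $\Gamma$ nearest to $x_k(0)$ gives

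$$\gamma|x_k(0)-\hat x_k|-\nu\le|z(\hat x_k)|\le\gamma\varepsilon/2+\nu.$$

Choose $\delta$ so that also $\nu\le\gamma\varepsilon/4$. Then $|\hat x_k-x_k(0)|\le\varepsilon$.

Driver $s$ now sets $c_s=\frac pn\sum_{\rho(k)=s}\hat x_k$. Then $\|c\|\le pR$ and $|\operatorname{ave}(c)-\operatorname{ave}(x_0)|\le\varepsilon$, and the two averages are equal if $\mathcal S=\mathcal V$. The drivers run one session with $\eta_0=2pR$. By Lemma 2, during each round,

$$\|x(t)-\operatorname{ave}(c)\mathbf 1\|+\|u(t)\|\le(2K+1)\eta.$$

The scale halves in each round, and the estimation phase has fixed length and uniformly bounded signals. This proves (iii) and the claim for $\mathcal S=\mathcal V$.

*(iii) implies (ii).* Choose $M$ and $R$ large enough and use the closed-loop input.

*(ii) implies (i).* Suppose that $\mathcal S$ is not zero forcing, and take $\mathcal F$ as in Section 2. Consider the vector space of arrays $(f_{ij})$, indexed by $i\in\mathcal F$ and $j\sim i$, such that

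$$\sum_{i\in\mathcal F,\ i\sim j}f_{ij}=0\qquad\text{for all }j\notin\mathcal F.$$

For such an array, put $w_j=0$ for $j\notin\mathcal F$ and

$$w_j=\sum_{i\in\mathcal F,\ i\sim j}f_{ij}-\sum_{l\sim j}f_{jl}\qquad\text{for }j\in\mathcal F.$$

None of the linear functionals $f_{ij}$ and $w_i$, $i\in\mathcal F$, vanishes on the whole space. To see this, let $i\in\mathcal F$ and $j\sim i$. If $j\in\mathcal F$, take $f_{ij}=1$ and all other entries zero. If $j\notin\mathcal F$, then $j$ has another neighbor $i'\in\mathcal F$, and we also set $f_{i'j}=-1$. In both cases the array belongs to the space and has $w_i=-1$.

A real vector space is not a finite union of proper subspaces, so some array makes all these functionals nonzero. Set $\beta_{ij}=f_{ij}/w_i$ for $i\in\mathcal F$ and $\beta_{ij}=1$ for $i\notin\mathcal F$. These constant weights are admissible, and

$$w^{\mathrm T}Ax=\sum_{i\in\mathcal F}\sum_{j\sim i}f_{ij}(x_j-x_i)=w^{\mathrm T}x\qquad\text{for all }x.$$

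Taking $x=\mathbf 1$ gives $w^{\mathrm T}\mathbf 1=0$, so consensus would force $w^{\mathrm T}x(t)\to0$. But $w$ vanishes on $\mathcal S$, so $w^{\mathrm T}x(t)=e^tw^{\mathrm T}x_0$ for every input. Thus (ii) fails.

*The exact average.* Let $k\notin\mathcal S$ have degree $d$, and suppose that a controller with the stated property exists. Take all weights equal to $1$, and take $x_0$ with distinct entries and $\|x_0\|<R$. Let $(x,u)$ be the closed-loop solution. The entries of $x(t)$ remain distinct on some interval $[0,\tau]$ with $\tau>0$.

For small $\mu>0$, put $\tilde x(t)=x(t)+\mu\max\{\tau-t,0\}e_k$. On $[0,\tau)$, replace the weights of the edges at $k$ by

$$\tilde\beta_{ik}=\frac{x_k-x_i}{\tilde x_k-x_i},\qquad \tilde\beta_{ki}=\frac{x_i-x_k-\mu/d}{x_i-\tilde x_k},\qquad i\sim k.$$

Substitution shows that $(\tilde x,u)$ solves (2) with the new weights. They tend to $1$ uniformly as $\mu\to0$, and the original matrix has norm at most $2(n-1)<M$. For small $\mu$, the new network therefore belongs to $\mathcal U(\mathcal G,M)$, and $\|\tilde x(0)\|\le R$.

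The drivers' states are unchanged, so $(\tilde x,u)$ is the closed-loop solution of the new network. It has the same limit as $x$, whereas the initial averages differ by $\mu\tau/n$. This is a contradiction. $\blacksquare$

**Remark 2.** Lemma 1, and Lemma 2(a) with $r=0$, do not use $A(t)\mathbf 1=0$. They hold for arbitrary measurable self-weights $\alpha_i(t)$ in the model of [1], provided that $\|A(t)\|\le M$ and (3) hold. Repeated clearing then stabilizes the origin from any zero forcing set. If every agent is a driver and $\|x_0\|\le R$, the agents can also exchange finitely many digits of their initial states in rounds about $0$, and so agree on an approximation $r$ of the average. The feedback $u_i=-a(x_i-r)$ with $a>M$ then gives $\limsup_{t\to\infty}\|x(t)-r\mathbf 1\|\le M|r|/(a-M)$. Under (3), the approximate average consensus of [1] thus needs neither communication nor bounds on derivatives.

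The supervisor may settle on a model that is not the true one. The next lemma shows that its checks still control the agents that it cannot see. It is a uniform version, for our class of weights, of strong structural observability [8].

**Lemma 3.** Let $\mathcal S$ be zero forcing. There is a constant $C$ such that, for every $A\in\mathcal U(\mathcal G,M)$, every solution of (2) with locally bounded input, and every $t\ge0$,

$$\max_{[t,t+1]}\|x\|\le C\sup_{[t,t+1]}\ \max_{s\in\mathcal S}\bigl(|x_s|+|u_s|\bigr).$$

*Proof.* Otherwise, after shifting time and normalizing, there are solutions $x^l$ on $[0,1]$, with matrices $A^l$ and inputs $u^l$, such that $\max_{[0,1]}\|x^l\|=1$ while the drivers' states and inputs tend to zero uniformly. The functions $x^l$ have a common Lipschitz constant.

Along a subsequence, the signs in (3) are fixed, $x^l\to x$ uniformly, and $A^l\to A$ in the weak-$*$ topology of $L^\infty$. The limit $A$ has the same zero off-diagonal entries and satisfies (3) almost everywhere. Passing to the limit in the integral form of (2) gives $\dot x=Ax$, with $x_1=\dots=x_p\equiv0$.

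If $k>p$ and $x_1,\dots,x_{k-1}$ vanish identically, then by (1) row $\pi(k)$ of this equation reads $\beta_{\pi(k)k}x_k=0$ almost everywhere. So $x_k\equiv0$. By induction $x\equiv0$, which contradicts $\max_{[0,1]}\|x\|=1$. $\blacksquare$

The second theorem removes all prior knowledge of the network.

**Theorem 2.** For every $p\ge1$ and $\lambda>0$, there are $p$ local controllers, depending only on $p$, $\lambda$, and a common random key, with the following property. Fix any connected undirected graph, any admissible $A$, and any $x_0$. Attach the controllers, in any order, to a zero forcing set $\mathcal S$ of size $p$. Then, with probability one, there is a finite $C$ such that

$$\Bigl\|x(t)-\Bigl(\frac1p\sum_{s\in\mathcal S}x_s(0)\Bigr)\mathbf 1\Bigr\|+\|u(t)\|\le Ce^{-\lambda t},\qquad t\ge0.$$

The constant $C$ depends on the key, and both $C$ and the exceptional set of keys may depend on the network and on $x_0$. In particular, if every agent is a driver, exact average consensus is achieved almost surely.

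*Proof.* As before, take $\lambda=\ln2$, and use the supervisor of Section 3. Number the other agents as in (1), and let $\theta^*=(\mathcal G,M)\in\Theta$ be such that $A\in\mathcal U(\mathcal G,M)$.

For an integer $t$, let $\mathcal H_t$ be the $\sigma$-field generated by the models $\theta_m$ with $m^2<t$ and the bits $\kappa(t',\cdot,\cdot)$ with $t'<t$. The statuses at time $t$ are $\mathcal H_t$-measurable. Call $t$ *split* if they are not all equal.

*Step 1: disagreement is detected.* Suppose that, at time $t$, driver $s$ is active with status $\omega$ and driver $s'$ has another status. The only key bits with time index $t$ that affect the trajectory during this round are those that the active drivers send. The bit $\kappa(t,s',\omega)$ is not among them. Given $\mathcal H_t$, it is therefore independent of the bit that $s$ decodes, and $s$ passes (T3) with conditional probability at most $1/2$.

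If $s$ passes all checks, the two statuses still differ at time $t+1$, because a status with a nonempty list determines the preceding status. Iterating gives, for all $s$, $t$, and $\ell$,

$$\Pr\{t\text{ is split, and }s\text{ is active at }t\text{ and passes the next }\ell\text{ rounds}\}\le2^{-\ell}. \tag{12}$$

*Step 2: restarts become simultaneous.* Call $m$ *full* if all drivers start session $m$, and *partial* if some but not all do. If $m$ is partial, then time $m^2$ is split and all drivers are active. A driver that fails a check in the next $2m+1$ rounds starts session $m+1$. By (12),

$$\Pr\{m\text{ is partial and }m+1\text{ is not full}\}\le p\,2^{-(2m+1)}.$$

By the Borel–Cantelli lemma, almost surely, if infinitely many sessions are started, then infinitely many $m$ are full.

*Step 3: a late full start with the true model never fails.* Because of the clipping, all inputs before time $m^2$ are bounded by $U_m$. For $m\ge m_0:=\max\{M,\|x_0\|\}$, Gronwall's inequality and (6) give

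$$\|x(m^2)\|\le e^{Mm^2}\bigl(\|x_0\|+m^2U_m\bigr)\le R_m,\qquad \|c\|\le R_m/2.$$

Let $E_m$ be the event that $m$ is full and $\theta_m=\theta^*$. If $E_m$ occurs with $m\ge m_0$, Lemma 2 applies to session $m$. Round by round, the clipping is inactive, all bits are decoded correctly, the statuses agree, and (T1)–(T3) hold. No later session is started. Hence only finitely many of the events $E_m$ occur.

*Step 4: only finitely many sessions are started.* We use Lévy's extension of the Borel–Cantelli lemma [16, Section 12.15]: if $(\mathcal B_m)$ is a filtration and $E_m\in\mathcal B_{m+1}$, then, up to a null set, infinitely many $E_m$ occur exactly when $\sum_m\Pr(E_m\mid\mathcal B_m)=\infty$.

Take $\mathcal B_m=\mathcal H_{m^2}$. The event that $m$ is full belongs to $\mathcal B_m$, and $\theta_m$ is independent of $\mathcal B_m$. Thus $\Pr(E_m\mid\mathcal B_m)$ equals the positive constant $\Pr\{\theta_1=\theta^*\}$ whenever $m$ is full. By Step 3, almost surely only finitely many $m$ are full. By Step 2, almost surely only finitely many sessions are started.

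*Step 5: convergence.* After the last start, every driver is active and passes every check, since a failure would cause another start. Letting $\ell\to\infty$ in (12) and taking a countable union over $s$ and $t$ shows that, almost surely, none of these times is split.

From then on, the drivers share one session number $m$ and one vector $q$, and the scale in round $t$ is $\eta=R_m2^{m^2-t}$. Check (T2) at all drivers gives $|\operatorname{ave}(c)-\operatorname{ave}(q)|\le\eta/2$. Check (T1) and the clipping give, throughout that round,

$$|x_s-\operatorname{ave}(c)|+|u_s|\le\bigl(2K(\theta_m)+1\bigr)\eta,\qquad s\in\mathcal S.$$

Applying Lemma 3 for the true network to $x-\operatorname{ave}(c)\mathbf 1$ gives the required estimate for all large $t$. The state and input are bounded on bounded intervals, so the estimate holds for all $t\ge0$ after enlarging $C$. $\blacksquare$

**Remark 3.** In the triangle of Remark 1, any two agents form a zero forcing set. With $p=3$, the controllers of Theorem 2 almost surely move the network from $(1,0,-1)$ to its average $0$. With $p=1$, a single controller attached to one end of a path brings every agent to the driver's initial value, whatever the length of the path and whatever its admissible weights.

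## 5. Conclusion

For diffusively coupled scalar agents on a connected undirected graph, with unknown weights that keep their signs and are bounded above and away from zero in magnitude, zero forcing decides whether consensus can be guaranteed. Without it, full knowledge of the model and the state does not suffice in the worst case. With it, the controllers need no communication and no bound on how fast the weights vary, and a common random key replaces all knowledge of the network.

The constructions are not practical designs. Their gains and sampling rates grow rapidly with the size of the network, and they assume exact measurements and synchronized clocks. We have not determined the least possible transient, whether the key can be removed from Theorem 2, or what condition replaces zero forcing on directed graphs.
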